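\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1.}\ }

\begin{document}
\title{An elementary proof of the Dudley-type formula\\ for stationary Bernoulli processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
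Bednorz, Martynek and Meller showed that the expected supremum of a Bernoulli process indexed by a finite orbit of coordinate permutations is comparable to the integral of a log-partition function. They deduced this from a general rate--distortion theorem. We give a short self-contained proof with explicit constants. The lower bound starts from an area identity of Liu and Zadik, which we reprove, and replaces their information--estimation inequality by one application of Jensen's inequality. The upper bound is a telescoping sum.
\end{abstract}

\section{Introduction and the orbit formula}\label{sec:intro}

This note gives a direct proof of the invariant Bernoulli formula of Bednorz, Martynek and Meller \cite[Theorem~1.1]{source}. The tools are one-variable calculus, Tonelli's theorem and Jensen's inequality.

The model case is the process $X_g=\sum_{x\in G}f(gx)\eps_x$, where $f$ is a real function on a finite group $G$ and the $\eps_x$ are independent symmetric signs. Its coefficient vectors are the translates of $f$, so they form one orbit under permutations of the coordinates. The formula determines $\E\max_gX_g$, up to a universal factor, from the truncated distances between these translates.

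\subsection{Earlier work and scope}

For stationary Gaussian processes, Fernique \cite{fernique} proved that Dudley's entropy bound \cite{dudley} can be reversed. Suprema of general Bernoulli processes were characterized by Bednorz and Lata\l a \cite{BL} through a construction of partitions; see also \cite{short}. Liu and Zadik \cite{LZ} gave a Bayesian proof and obtained a rate--distortion comparison for every prescribed law of the index. They credit unpublished notes of van Handel with a Dudley-type bound for type classes, and they report a further proof of the Bednorz--Lata\l a theorem by OpenAI, which we have not seen. Hu, Wang and Wu \cite{HWW} extended the comparison to log-concave tails.

The proof in \cite{source} imports this comparison from \cite{invariant} and evaluates it on an orbit. In \cite{invariant}, the difficult half of the comparison is itself deduced from the orbit case, and that case rests on the chaining theorem for exponential processes and on Pr\'ekopa's theorem.

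The simplest earlier route that we know goes through \cite{LZ}. There the supremum is written as an integral over the scale of a Cauchy noise, and the integrand is shown to control an estimation error. An information--estimation inequality for the Cauchy channel, proved in \cite[Appendix~A]{LZ}, turns this error into a bound on mutual information. Posterior resampling then leads to the rate--distortion functional. The opposite bound uses a multiscale decomposition into an $\ell^1$ part and a Gaussian part.

From \cite[Section~3]{LZ} we take the integral identity, the use of heavy-tailed noise, and the idea of integrating out one coordinate at a time. Gaussian forms of the identity appear in \cite{PZ,zadik}. The new point is that the rest of the lower bound is unnecessary once a single \emph{unbounded} cost measures both the estimation error and the relative entropy between shifts of the noise. One change of measure, under the Gibbs law of that cost, then bounds the derivative of the log-partition function directly. This step is a Fano-type inequality (compare \cite{zhang}), and the choice of a Gibbs prior is in the spirit of Catoni's localization \cite{catoni}. For the upper bound we use the clipped increments of \cite{HWW} and \cite[Section~5]{invariant}, arranged so that only two consecutive scales interact; see also \cite[Section~5]{LZ}.

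These references record where the ideas come from, and none of their results is assumed. We treat orbits only, whereas \cite{LZ,HWW,invariant} allow arbitrary finite index sets.

\subsection{The main estimate}

Fix a finite set $I$, a group $\Gamma$ of permutations of $I$, and an orbit $\Omega\subset\R^I$ of $\Gamma$. Let $\lambda$ be the uniform probability on $\Omega$, and let $\eps=(\eps_i)_{i\in I}$ consist of independent symmetric signs. In the notation of \cite{source},
\[
 S(\Omega)=\E\max_{a\in\Omega}\langle a,\eps\rangle,\qquad
 \chi(u)=\min\{u^2,1\},\qquad
 D_t(a,b)=\sum_{i\in I}\chi\Bigl(\frac{a_i-b_i}{t}\Bigr).
\]
For $a\in\Omega$ and $t>0$, put
\begin{equation}\label{eq:F}
 F(t)=-\log\sum_{b\in\Omega}\lambda(b)e^{-D_t(a,b)},
 \qquad \cH(\Omega)=\int_0^\infty F(t)\,dt.
\end{equation}
The function $F$ is nonnegative and nonincreasing. It is the same for all $a\in\Omega$, since $\Gamma$ preserves $D_t$ and acts transitively. The symbol $\asymp$ denotes comparison up to universal factors.

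\begin{theorem}[Invariant Bernoulli formula]\label{thm:main}
Every such orbit satisfies
\begin{equation}\label{eq:main}
 \tfrac1{192}\,\cH(\Omega)\le S(\Omega)\le21\,\cH(\Omega).
\end{equation}
Moreover, for any $a_0\in\Omega$,
\begin{align}
 \E\max_{a\in\Omega}\abs{\langle a-a_0,\eps\rangle}&\asymp\cH(\Omega),\label{eq:anchor}\\
 \E\max_{a\in\Omega}\abs{\langle a,\eps\rangle}&\asymp\norm{a_0}_2+\cH(\Omega).\label{eq:absolute}
\end{align}
\end{theorem}

Section~\ref{sec:lower} proves the left inequality in \eqref{eq:main}, which is the difficult one. Section~\ref{sec:upper} proves the right inequality and then the two absolute versions. Singleton orbits need no separate treatment.

\section{Why the supremum controls the partition function}\label{sec:lower}

\subsection{A noise and its cost}

Define a probability density $p$ on $\R$ and a cost $\psi$ by
\[
 p(s)=\frac1{4(1+\abs s)^{3/2}},\qquad
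 \psi(v)=12\,v^2p(v)=\frac{3v^2}{(1+\abs v)^{3/2}}.
\]
Let $\xi=(\xi_i)_{i\in I}$ have independent coordinates with density $p$.

\begin{lemma}\label{lem:cost}
For all $v\in\R$, we have $0\le v\psi'(v)\le2\psi(v)$, $\chi(v)\le\psi(v)$, and
\begin{equation}\label{eq:shift}
 \E\log\frac{p(\xi_i)}{p(\xi_i+v)}\le\frac12\psi(v).
\end{equation}
\end{lemma}
\begin{proof}
By symmetry, assume $v\ge0$. The first claim follows from
$v\psi'(v)=\bigl(2-\frac{3v}{2(1+v)}\bigr)\psi(v)$.
The second holds on $[0,1]$ because $2^{3/2}<3$, and beyond $1$ because $\psi$ increases there.

The logarithm in \eqref{eq:shift} is a bounded function of $\xi_i$, and its mean is unchanged if $v$ is replaced by $-v$. Average the two versions, using concavity of the logarithm and
$\frac12(\abs{s+v}+\abs{s-v})=\max\{\abs s,v\}$. The mean is then at most
\[
 \frac32\,\E\log\frac{1+\max\{\abs{\xi_i},v\}}{1+\abs{\xi_i}}
 \le\frac32\,\Pp(\abs{\xi_i}<v)\log(1+v).
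\]
Now $\Pp(\abs{\xi_i}<v)=1-(1+v)^{-1/2}\le v/(1+v)$. Also $\log(1+v)\le v/\sqrt{1+v}$, which is the inequality $x\le\sinh x$ for $e^{2x}=1+v$. Multiplying gives \eqref{eq:shift}.
\end{proof}

Replacing $\chi$ by $\psi$ in \eqref{eq:F}, set
\[
 \Psi_t(a,b)=\sum_{i\in I}\psi\Bigl(\frac{a_i-b_i}{t}\Bigr),\qquad
 F_\psi(t)=-\log\sum_{b\in\Omega}\lambda(b)e^{-\Psi_t(a,b)}.
\]
Again the choice of $a\in\Omega$ does not matter. The function $F_\psi$ is continuously differentiable and nonincreasing on $(0,\infty)$, tends to zero at infinity, and satisfies $F\le F_\psi$.

\subsection{The supremum as an area}

Let $d(y)=\min_{b\in\Omega}\norm{y-b}_1$. This function is Lipschitz and $\Gamma$-invariant, and it is locally affine outside a finite union of hyperplanes. Along each coordinate line it is piecewise affine with slopes $\pm1$. Write $\sigma_i(y)\in\{-1,1\}$ for its right partial derivative in coordinate $i$. For $a\in\Omega$ and $t>0$, define
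\begin{equation}\label{eq:R}
 R(t)=\E\sum_{i\in I}\bigl(\abs{\xi_i}-\xi_i\,\sigma_i(a+t\xi)\bigr).
\end{equation}
The summands are nonnegative. They are bounded for fixed $t$, because $\sigma_i(a+t\xi)=\sgn\xi_i$ once $t\abs{\xi_i}$ exceeds the $\ell^\infty$-diameter of $\Omega$. Since $d$ and the law of $\xi$ are $\Gamma$-invariant, $R(t)$ does not depend on $a$.

The next identity is a version of \cite[Lemma~3.3 and Eq.~(28)]{LZ}, with $\Omega$ in place of its convex hull.

\begin{lemma}[Area identity]\label{lem:area}
$\int_0^\infty R(t)\,dt=S(\Omega)$.
\end{lemma}
\begin{proof}
Almost surely, $\xi$ has no zero coordinate and is parallel to none of the exceptional hyperplanes. For such $\xi$, consider the Lipschitz function
\[
 g(t)=t\norm\xi_1-d(a+t\xi)
 =\max_{b\in\Omega}\sum_{i\in I}\bigl(\abs{t\xi_i}-\abs{t\xi_i+a_i-b_i}\bigr).
\]
Except at finitely many $t$, its derivative is the sum in \eqref{eq:R}. Moreover, $g(0)=0$, and $g(t)=\max_b\langle b-a,\sgn\xi\rangle$ for all large $t$. The vector $\sgn\xi$ has the law of $\eps$, so Tonelli's theorem gives
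$\int_0^\infty R(t)\,dt=\E\max_b\langle b-a,\eps\rangle=S(\Omega)$.
\end{proof}

\subsection{The Gibbs change of measure}

\begin{lemma}[Derivative bound]\label{lem:key}
For every $t>0$, we have $-tF_\psi'(t)\le192\,R(t)$.
\end{lemma}
\begin{proof}
Fix $t$. Let $y^{i\to x}$ denote the vector $y$ with its $i$th coordinate replaced by $x$. For $b\in\Omega$ and $y\in\R^I$, put
\[
 L(b,y)=\sum_{i\in I}\int_\R
 \bigl(\abs s-s\,\sigma_i(y^{i\to b_i+ts})\bigr)p(s)\,ds.
\]
This function is nonnegative and bounded. At $y=b+t\xi$, the $i$th integral averages the $i$th summand of \eqref{eq:R}, based at $b$, over $\xi_i$ alone. Independence of the coordinates therefore gives
\begin{equation}\label{eq:mean}
 \E L(b,b+t\xi)=R(t)\qquad(b\in\Omega).
\end{equation}

\step{Two points}
We claim that, for all $b,c\in\Omega$ and all $y$,
\begin{equation}\label{eq:two}
 L(b,y)+L(c,y)\ge\tfrac1{24}\Psi_t(b,c).
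\end{equation}
It suffices to check this for each coordinate $i$, and by symmetry we may assume $c_i=b_i+tv$ with $v\ge0$. For $0<s<v$, pair the argument $s$ in the integral for $b$ with the argument $s-v$ in the integral for $c$. Since $b_i+ts=c_i+t(s-v)$, both involve the same value $\tau$ of $\sigma_i$. The two integrands add up to
\[
 (1-\tau)\,s\,p(s)+(1+\tau)(v-s)\,p(v-s)\ge2\min\{s,v-s\}\,p(v).
\]
Integration over $(0,v)$ gives $v^2p(v)/2=\psi(v)/24$, which proves \eqref{eq:two}.

Given $y$, take $c$ to minimize $L(\cdot,y)$ on $\Omega$. Then \eqref{eq:two} yields $48L(b,y)\ge\Psi_t(c,b)$ for every $b$. Using $c$ as the reference point in the definition of $F_\psi$, we obtain
\begin{equation}\label{eq:partition}
 \sum_{b\in\Omega}\lambda(b)e^{-48L(b,y)}\le e^{-F_\psi(t)}
 \qquad(y\in\R^I).
\end{equation}

\step{Cancelling the partition function}
Fix $a\in\Omega$. Let $B$ be independent of $\xi$, with the Gibbs law
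\[
 \Pp(B=b)=\lambda(b)\,e^{F_\psi(t)-\Psi_t(a,b)}.
\]
Put $Y=B+t\xi$ and $V=(B-a)/t$, and let $p_b$ be the density of $b+t\xi$. By \eqref{eq:partition},
\[
 \E\Bigl[\frac{p_a(Y)}{p_B(Y)}\,e^{\Psi_t(a,B)-48L(B,Y)}\Bigr]
 =e^{F_\psi(t)}\int p_a(y)\sum_{b\in\Omega}\lambda(b)e^{-48L(b,y)}\,dy\le1.
\]
The logarithm of the variable in brackets is bounded, and by Jensen's inequality its mean is at most zero. Hence, by \eqref{eq:mean} and \eqref{eq:shift} applied conditionally on $B$,
\[
 \E\Psi_t(a,B)
 \le48\,\E L(B,Y)+\E\sum_{i\in I}\log\frac{p(\xi_i)}{p(\xi_i+V_i)}
 \le48R(t)+\frac12\,\E\Psi_t(a,B).
\]
Thus $\E\Psi_t(a,B)\le96R(t)$. Differentiating the finite sum that defines $F_\psi$ and using Lemma~\ref{lem:cost}, we conclude that
\[
 -tF_\psi'(t)=\E\sum_{i\in I}V_i\psi'(V_i)\le2\,\E\Psi_t(a,B)\le192R(t).\qedhere
\]
\end{proof}

Since $F_\psi(t)=\int_t^\infty(-F_\psi'(s))\,ds$, Tonelli's theorem and Lemmas~\ref{lem:area} and~\ref{lem:key} give
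\begin{equation}\label{eq:lower}
 \cH(\Omega)\le\int_0^\infty F_\psi(t)\,dt
 =\int_0^\infty\bigl(-tF_\psi'(t)\bigr)\,dt\le192\,S(\Omega).
\end{equation}

\section{The reverse bound by clipped Gibbs means}\label{sec:upper}

\subsection{Doubling the scale}

Write $[x]_t=\max\{-t,\min\{x,t\}\}$, applied coordinatewise to vectors. Returning to the cost $\chi$, define
\[
 q_t(a,b)=\lambda(b)e^{F(t)-D_t(a,b)},\qquad
 m_t(a)=\sum_{b\in\Omega}q_t(a,b)\,[a-b]_t,\qquad
 U(t)=\E\max_{a\in\Omega}\langle m_t(a),\eps\rangle.
\]
Each $q_t(a,\cdot)$ is a probability on $\Omega$, so $\norm{m_t(a)}_\infty\le t$. As $t\to\infty$, the vector $m_t(a)$ tends to $a-\sum_b\lambda(b)b$. A common translation does not change the expected maximum, and therefore
\begin{equation}\label{eq:limits}
 \lim_{t\to0}U(t)=0,\qquad\lim_{t\to\infty}U(t)=S(\Omega).
\end{equation}

\begin{lemma}\label{lem:doubling}
For every $t>0$, we have $U(2t)-U(t)\le7t\,\bigl(F(t)+F(2t)\bigr)$.
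\end{lemma}
\begin{proof}
For real $u,v$ and $\delta=\chi(u/2)+\chi(v)$,
\begin{equation}\label{eq:clip}
 \bigl|[u]_2-[v]_1-[u-v]_3\bigr|\le6\delta,\qquad
 \bigl([u-v]_3\bigr)^2\le9\delta.
\end{equation}
Indeed, if $\abs u\le2$ and $\abs v\le1$, then nothing is clipped, and $(u-v)^2\le5\delta$ by Cauchy--Schwarz. Otherwise $\delta\ge1$, while the left sides never exceed $6$ and $9$.

For $b,c\in\Omega$, set
\[
 w_{bc}=\frac{[c-b]_{3t}}{7t},\qquad
 h_{bc}=\langle w_{bc},\eps\rangle-\tfrac12\norm{w_{bc}}_2^2,\qquad
 W=\sum_{b,c\in\Omega}\lambda(b)\lambda(c)e^{h_{bc}}.
\]
From $\cosh x\le e^{x^2/2}$ we get $\E W\le1$, and hence $\E\log W\le0$.

Let $a\in\Omega$. Apply \eqref{eq:clip} with $u=(a_i-b_i)/t$ and $v=(a_i-c_i)/t$, and sum over $i$. Since $\abs{\eps_i}=1$ and $\frac67+\frac9{98}<1$,
\[
 \frac1{7t}\bigl\langle[a-b]_{2t}-[a-c]_t,\eps\bigr\rangle
 \le h_{bc}+D_{2t}(a,b)+D_t(a,c).
\]
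Average with the weights $q_{2t}(a,b)q_t(a,c)$. By Jensen's inequality,
\begin{align*}
 \frac1{7t}\langle m_{2t}(a)-m_t(a),\eps\rangle
 &\le\log\sum_{b,c\in\Omega}q_{2t}(a,b)q_t(a,c)\,e^{h_{bc}+D_{2t}(a,b)+D_t(a,c)}\\
 &=F(2t)+F(t)+\log W.
\end{align*}
The last expression does not involve $a$. Consequently
\[
 \max_a\langle m_{2t}(a),\eps\rangle
 \le\max_a\langle m_t(a),\eps\rangle+7t\bigl(F(2t)+F(t)+\log W\bigr),
\]
and it remains to take expectations.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The left inequality in \eqref{eq:main} is \eqref{eq:lower}. For the right one, sum Lemma~\ref{lem:doubling} over $t=2^k$, $k\in\Z$. By \eqref{eq:limits} and the monotonicity of $F$,
\[
 S(\Omega)\le21\sum_{k\in\Z}2^{k-1}F(2^k)
 \le21\sum_{k\in\Z}\int_{2^{k-1}}^{2^k}F(t)\,dt=21\,\cH(\Omega).
\]

The absolute versions follow by the standard argument, as in \cite{source}. The process $T_a=\langle a-a_0,\eps\rangle$ is symmetric and vanishes at $a_0$. Thus $\max_aT_a$ and $\max_a(-T_a)$ are nonnegative, and each has mean $S(\Omega)$. It follows that
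\[
 S(\Omega)\le\E\max_a\abs{T_a}\le2S(\Omega),
\]
which gives \eqref{eq:anchor}. Next, $X=\langle a_0,\eps\rangle$ satisfies $\E X^2=\norm{a_0}_2^2$ and $\E X^4\le3\norm{a_0}_2^4$. H\"older's inequality then gives $3^{-1/2}\norm{a_0}_2\le\E\abs X\le\norm{a_0}_2$. Together with
\[
 \max\{\E\abs X,\,S(\Omega)\}
 \le\E\max_a\abs{\langle a,\eps\rangle}
 \le\E\abs X+2S(\Omega),
\]
this proves \eqref{eq:absolute}.
\end{proof}

\begin{remark}[Why the cost is enlarged]
The left side of \eqref{eq:shift} is unbounded in $v$, so no multiple of $\chi$ can dominate it. The larger cost $\psi$ does, and the tails of $p$ are heavy enough for \eqref{eq:two} to hold with this same cost. This is what allows the term $\frac12\E\Psi_t(a,B)$ to be absorbed in Lemma~\ref{lem:key}. An unbounded logarithmic error already occurs in \cite[Eq.~(30)]{LZ}, where it is replaced at once by the capped one.
\end{remark}

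\begin{remark}[What this covers]
The dyadic formula and the Bernoulli applications in \cite[Sections~3--6]{source} use the imported comparison only through Theorem~\ref{thm:main}, so they now have elementary proofs. Section~7 of that paper imports a further comparison for general log-concave tails, which is not proved here.
\end{remark}

\end{document}
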